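\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ndim}{\textnormal{Ndim}}

\title{A Counting Proof of PAC Bounds for Imitation Learning\\
of Contextual Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit direct policy learning (DPL), in which a policy for a contextual Markov decision process is learned from a batch of expert trajectories. Nair and Doshi-Velez bound, in terms of the Natarajan dimension, the number of trajectories needed to approach the expert's value. We give a self-contained proof of their theorem, with a smaller bound, in about a page. The proof holds out $r$ trajectories in every possible way and counts how often the learner errs on all of them. Its only probabilistic inequality is Markov's. A weighted form of the count gives an agnostic classification bound. That bound has one term which is missing from the corresponding statement of Nair and Doshi-Velez, and we show that their statement fails without it.
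\end{abstract}

\section{Introduction}

Records of expert decisions often span many related tasks. A hospital, for instance, may hold one course of treatment for each of many patients, together with the characteristics of each patient. The most direct use of such records is to find a policy that reproduces the recorded decisions and to apply it to the next patient. One would like to know how many records this takes.

\citet{nair} study this method under the name direct policy learning (DPL). Their main upper bound, Theorem 4.2 of their paper, concerns a horizon $L$, an action set $A$, rewards in $[0,1]$, and a policy class of Natarajan dimension $d$ that contains an $\alpha$-optimal expert. It states that
\begin{equation}\label{eq:source}
O\left(\frac{L^4d}{\epsilon^2}\left(\log\frac{Ld}{\epsilon}+\frac dL\log(L|A|)+L^2\log\frac1\delta\right)\right)
\end{equation}
trajectories suffice to find, with probability at least $1-\delta$, an $(\epsilon+\alpha)$-optimal policy in the class. Their derivation uses Rademacher symmetrization, Massart's lemma, Natarajan's lemma, a concentration inequality for Markov chains \citep{paulin}, a mixing time estimate, and a reduction of \citet{ross}.

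In this work we ask how little is needed to prove that theorem. Let $p$ be the probability that a policy fitted to $m$ trajectories departs from the expert on a new one. Counting the ways to hold out $r$ of $m+r$ trajectories gives
\[
\binom{m+r}{r}\,\E[p^r]\;\le\;\bigl((m+r)L|A|^2\bigr)^d .
\]
The value lost relative to the expert is at most $Lp$, so Markov's inequality finishes the proof. The resulting bound, Theorem~\ref{thm:main}, is $\tilde O(Ld/\epsilon)$ and implies \eqref{eq:source} term by term. We prove every step, including the form of Natarajan's lemma that we need.

Nair and Doshi-Velez reach \eqref{eq:source} through an agnostic classification bound, their Theorem 4.1. Our proof does not need such a bound, but the same count supplies one (Theorem~\ref{thm:agn}). It recovers theirs apart from an additive term $d\log|A|/\epsilon^2$. Without that term their intermediate statement is false for large action sets (Theorem~\ref{thm:lower}). We do not treat their results on model-based learning.

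\section{Related Work}

Several papers analyze imitation one whole trajectory at a time. The idea of comparing two policies up to their first disagreement goes back to \citet{ross}. \citet{rajaraman} give trajectory-level analyses for tabular problems, and \citet{foster} do so for general classes. Our Lemma~\ref{lem:value} is this standard comparison. For autoregressive learning, \citet{joshi} observe that the errors of a policy on $n$ trajectories are determined by its actions at $nL$ inputs. From this they bound the VC dimension of the trajectory loss, and they then apply the classical PAC bound. \citet{li} and \citet{altabaa} obtain sharper rates in that model using one-inclusion graphs and bagging, respectively. Their predictors lie outside the class unless further data are supplied, whereas the theorem considered here asks for a member of the class.

The shortest earlier route to \eqref{eq:source} that we know combines the comparison above, the observation of \citet{joshi}, Natarajan's lemma, and the double sampling argument of \citet{vc} and \citet{blumer}. It already gives the rate $\tilde O(Ld/\epsilon)$, so our contribution is the proof and not the rate. Double sampling needs a binomial tail estimate to transfer a large true error to a second sample. It then needs a random exchange of points between the two samples, and a union bound conditional on the pooled data. The single count in Lemma~\ref{lem:holdout} replaces these three steps. In the agnostic case the usual proofs also rely on the inequalities of Hoeffding, Massart or McDiarmid \citep{ssbd}. We use the inequality of arithmetic and geometric means instead.

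Counting subsets of a pooled sample is itself an old device; see \citet{clarkson} and \citet{campi}. The closest use we know is that of \citet{hk}, who turn a deterministic count into a moment bound for the error of the support vector machine. Lemma~\ref{lem:holdout} is an identity of the same kind, applied to an arbitrary consistent learner. \citet{rawal} also express high moments of an error through independent test points. Lemma~\ref{lem:words} is a version of the lemma of \citet{natarajan}, and our proof unrolls the usual induction on the number of points \citep[see][]{hl}. The normalized losses in Lemma~\ref{lem:weighted} are, up to scaling, the conformal e-values of \citet{vovk}, and \citet{catoni} derives VC bounds from exchangeability within blocks. We have not seen Lemma~\ref{lem:weighted} itself elsewhere.

\section{Notation and Background}

\paragraph{CMDPs}
A contextual Markov decision process (CMDP) has a state space $S$, a finite action set $A$ of size $k$, a context space $\Theta$, and a horizon $L$. An episode begins with a context $\theta\sim\mathcal P_\Theta$ and a state $s_0\sim\mathcal P_{s_0}$. At each time $l=0,\dots,L-1$, a policy $h$ sees the \emph{input} $x_l=(s_l,\theta,l)$, plays $a_l=h(x_l)$, earns $R(s_l,a_l)$, and moves to $s_{l+1}\sim T(\cdot\mid s_l,a_l,\theta)$. Its value $v_h$ is its expected total reward.

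\paragraph{Setting}
The expert is a deterministic policy $\pi$ with $v_\pi\ge v_{\pi^*}-\alpha$, where $\pi^*$ is optimal. A \emph{trajectory} $Z$ lists the $L$ inputs and actions of one episode played by $\pi$. A \emph{batch} is a sequence of independent trajectories. A \emph{learner} maps each batch to a hypothesis $\hat h$ in a class $\cH$ of deterministic policies. As usual, policies are measurable, and we take $\hat h(x)$ to be measurable in the batch and in $x$.

\begin{definition}[Natarajan dimension]
A class of $A$-valued functions shatters a set $X$ if there are two-element sets $A_x\subseteq A$, for $x\in X$, such that every element of $\prod_{x\in X}A_x$ is the restriction of a function in the class. The Natarajan dimension $\Ndim$ is the largest size of a shattered set.
\end{definition}

We write $d=\Ndim(\cH)$. If $d=0$, then $\cH$ has one member and there is nothing to learn. We therefore assume $1\le d<\infty$, which forces $k\ge2$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

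\paragraph{Goal}
The learner seeks a hypothesis whose error in value, $v_{\pi^*}-v_{\hat h}$, is at most $\epsilon+\alpha$.

\section{Sample Complexity Bounds for DPL}

\subsection{DPL Sample Complexity Upper Bounds}

We begin with the ways in which a hypothesis is compared with the expert.

\begin{definition}
Let $\ell(h,Z)$ be the fraction of the $L$ inputs of $Z$ at which $h$ and $\pi$ differ. The true classification error of $h$ is $\cL(h)=\E\,\ell(h,Z)$. Its empirical error $\cL_B(h)$ is the average of $\ell(h,Z)$ over a batch $B$. We say that $h$ errs on $Z$ if $\ell(h,Z)>0$, and we write $p(h)$ for the probability of this event.
\end{definition}

The first bound is agnostic: it does not require $\pi\in\cH$. It is proved in Appendix~\ref{app:agn} and is not used in the proof of the main theorem.

\begin{theorem}\label{thm:agn}
For $\epsilon,\delta\in(0,1)$ there is
\[
m=O\left(\frac1{\epsilon^2}\left(d\log\frac{dLk}{\epsilon}+\log\frac1\delta\right)\right)
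\]
such that, for every CMDP and expert, a learner that minimizes the empirical error on the first $m$ trajectories of its batch satisfies $\cL(\hat h)\le\inf_{h\in\cH}\cL(h)+\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The main theorem concerns value. It has the same two assumptions as in \citet{nair}.

\begin{assumption}[Realizability]\label{as:real}
$\pi\in\cH$.
\end{assumption}

\begin{assumption}\label{as:reward}
The reward function takes values in $[0,1]$.
\end{assumption}

Call a learner \emph{consistent} if its hypothesis errs on no trajectory of its batch. Assumption~\ref{as:real} guarantees that such a hypothesis exists. By Assumption~\ref{as:reward} all values lie in $[0,L]$, so only $\epsilon<L$ needs attention.

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\epsilon<L$ and $0<\delta<1$, and put
\[
t=\left\lceil \frac{e^2L}{\epsilon}\right\rceil,\qquad
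r=\left\lceil d\log(dtLk^2)+\log\frac1\delta\right\rceil,\qquad
m=(t-1)r .
\]
Under Assumptions~\ref{as:real} and~\ref{as:reward}, every consistent learner that receives at least $m$ trajectories satisfies $v_{\pi^*}-v_{\hat h}\le\epsilon+\alpha$ with probability at least $1-\delta$.
\end{theorem}

Since $t\le 9L/\epsilon$, the sample size is
\begin{equation}\label{eq:ours}
m=O\left(\frac L\epsilon\left(d\log\frac{Ld}{\epsilon}+d\log(Lk)+\log\frac1\delta\right)\right).
\end{equation}
Since $L/\epsilon\le L^2/\epsilon^2$, each of the three terms in \eqref{eq:ours} is at most the corresponding term in \eqref{eq:source}. Theorem~\ref{thm:main} therefore contains Theorem 4.2 of \citet{nair} for all values of the parameters.

\subsection{Proof of the Main Theorem}

We first count the ways in which $\cH$ can act on finitely many inputs. A word over $A$ is regarded as a function on its set of positions.

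\begin{lemma}\label{lem:words}
Let $n\ge1$ and $c\ge0$ be integers. If $F$ is a set of words over $A$ of a common length at most $n$, and $\Ndim(F)\le c$, then $|F|\le(nk^2)^c$.
\end{lemma}

\begin{proof}
We induct on $c$. Two distinct words shatter a position, which settles $c=0$. For $c\ge1$, list $F$ in dictionary order. Two consecutive words begin with $ua$ and $ub$, for some prefix $u$ and letters $a<b$. The triple $(u,a,b)$ determines the pair, because the later word is the first one that begins with $ub$.

Fix $a$, $b$, and the length $j<n$ of $u$. Every prefix $u$ that occurs is continued in $F$ by both $a$ and $b$. So if these prefixes shatter a set $X$, then $F$ shatters $X\cup\{j+1\}$. They therefore have dimension at most $c-1$, and counting consecutive pairs gives
$|F|-1\le n\binom k2(nk^2)^{c-1}<(nk^2)^c$.
\end{proof}

Given $n$ trajectories, the \emph{pattern} of $h$ is the word formed by its actions at their $nL$ inputs. The patterns of $\cH$ have dimension at most $d$, since a shattered set cannot contain two positions with the same input. Hence there are at most
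\[
N(n):=(nLk^2)^d
\]
patterns. The next lemma turns this count into a bound on the error.

\begin{lemma}\label{lem:holdout}
If $\hat h$ is returned by a consistent learner from $m$ trajectories, then for every integer $r\ge1$,
\[
\binom{m+r}{r}\,\E\bigl[p(\hat h)^r\bigr]\le N(m+r).
\]
\end{lemma}

\begin{proof}
Draw $m+r$ independent trajectories. For each set $I$ of $r$ indices, run the learner on the trajectories outside $I$. Call $I$ \emph{bad} if the resulting hypothesis errs on every trajectory in $I$. By independence, each $I$ is bad with probability $\E[p(\hat h)^r]$, so the left side is the expected number of bad sets.

If $I$ is bad, then by consistency its hypothesis errs on the trajectories in $I$ and on no others. Distinct bad sets thus give distinct patterns, so there are never more than $N(m+r)$ bad sets.
\end{proof}

The dynamics of the CMDP enter only in the last lemma.

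\begin{lemma}\label{lem:value}
Every deterministic policy $h$ satisfies $v_\pi-v_h\le L\,p(h)$.
\end{lemma}

\begin{proof}
Run $\pi$ and $h$ from the same context and initial state, and give them the same transitions for as long as their actions agree. If $h$ does not err on the expert's trajectory, the two runs coincide. Otherwise their total rewards differ by at most $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By conditioning on any surplus trajectories, we may assume that the batch has size exactly $m$, so that $m+r=tr$. The choice of $r$ and the inequality $r/d\le e^{r/d}$ give
\[
N(tr)=(dtLk^2)^d\,(r/d)^d\le\delta e^{r}\cdot e^{r}.
\]
By Markov's inequality, Lemma~\ref{lem:holdout}, and $\binom{tr}{r}\ge t^r$,
\[
P\left(p(\hat h)>\frac\epsilon L\right)
\le\left(\frac L\epsilon\right)^{r}\frac{N(tr)}{t^r}
\le\delta\left(\frac{e^2L}{\epsilon t}\right)^{r}\le\delta .
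\]
Outside this event, Lemma~\ref{lem:value} gives $v_{\pi^*}-v_{\hat h}\le\alpha+L\,p(\hat h)\le\alpha+\epsilon$.
\end{proof}

\subsection{DPL Sample Complexity of Classification Lower Bound}

We now compare Theorem~\ref{thm:agn} with Theorem 4.1 of \citet{nair}. The latter asserts the same guarantee, for some learner with outputs in $\cH$, from $O(d\Lambda/\epsilon^2)$ trajectories, where
\[
\Lambda=\log\frac d{\epsilon L}+\frac dL\log(Lk)+L^2\log\frac1\delta .
\]
For $\delta\le1/2$ we have $2\log L\le L^2/e\le\frac23L^2\log(1/\delta)$, and so
\[
\Lambda\ge\log\frac{dL}{\epsilon}+\frac dL\log k+\frac{L^2}3\log\frac1\delta .
\]
The sample size in Theorem~\ref{thm:agn} is therefore $O(d(\Lambda+\log k)/\epsilon^2)$. This gives the asserted bound whenever $\log k=O(\Lambda)$, for example when $L\le d$ or $\log k\le L^2$.

Some restriction is necessary. To see this, we place in a CMDP the class that \citet{dss} use to separate proper from improper learning. Take one state, zero rewards, and $\Theta=\{1,\dots,2D\}$. The actions are a symbol $*$ and the $D$-element subsets of $\Theta$, so $k\le4^D$. For each such subset $U$, the policy $h_U$ plays $U$ at all times if $\theta\in U$, and plays $*$ otherwise. Let $\cH$ consist of these policies. It shatters a single input. It does not shatter two, because each action other than $*$ is used by only one policy. Hence $d=1$.

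\begin{theorem}\label{thm:lower}
For this class, any horizon $L$, and any possibly randomized learner with outputs in $\cH$ that receives at most $D/2$ trajectories, there are a context distribution and an expert in $\cH$ for which $\E\,\cL(\hat h)\ge1/3$.
\end{theorem}

\begin{proof}
Choose a $D$-element set $W\subset\Theta$ uniformly at random. Let $\mathcal P_\Theta$ be uniform on $W$, and let $\pi=h_{\Theta\setminus W}$. The expert plays $*$ on every trajectory, and $\cL(h_U)=|U\cap W|/D$.

Given the batch, $W$ is uniform among the $D$-element sets that contain the $j\le D/2$ distinct observed contexts. Every context thus lies in $W$ with conditional probability at least $(D-j)/(2D-j)\ge1/3$. Whichever $h_U$ is returned, its conditional expected error is at least $1/3$. Averaging shows that some fixed $W$ has the required property.
\end{proof}

Now take $D=L^3$ and $\epsilon=\delta=1/8$. Then $\Lambda=O(L^2)$, so the asserted bound would give expected error at most $1/4$ from $O(L^2)$ trajectories. Theorem~\ref{thm:lower} requires more than $L^3/2$, a contradiction for large $L$.

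The discrepancy arises in Lemma A.0.2 of \citet{nair}, which attaches an independent random sign to every time step. Exchanging a single step between two trajectories need not preserve their joint law. Their value bound \eqref{eq:source} is nevertheless correct, by Theorem~\ref{thm:main}.

\section{Discussion}

The value guarantee for DPL follows from a count of action patterns, a count of held-out sets, and a comparison of two runs. Dependence within a trajectory never has to be measured, because only whole trajectories are held out. No tail estimate for a sum is needed, because the chance of erring on all $r$ held-out trajectories is exactly $p^r$. For $\epsilon\le 1$, the bound \eqref{eq:ours} is within a factor $O(\log(dLk/\epsilon))$ of the lower bound $\Omega(L(d+\log(1/\delta))/\epsilon)$ stated by \citet{nair}.

We have not tried to optimize the logarithm. \citet{li} shows that a factor $\log L$ in the trajectory error can be unavoidable for a poorly chosen consistent learner. It would be interesting to know whether an equally short count can give the optimal rates for learners that aggregate several policies.

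\section{Broader Impact}

This work is theoretical and proposes no new algorithm. Its guarantee assumes independent episodes, a deterministic expert in the policy class, and the same distribution of contexts in training and in use. These conditions would have to be checked before relying on it in a setting such as healthcare.

\begin{thebibliography}{99}
\small

\bibitem[Altabaa et~al.(2026)]{altabaa}
A.~Altabaa, J.~Lafferty, and O.~Montasser.
Optimal autoregressive chain-of-thought learning via bagging.
arXiv:2611.21597, 2026.

\bibitem[Blumer et~al.(1989)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4), 1989.

\bibitem[Campi and Garatti(2008)]{campi}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19(3), 2008.

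\bibitem[Catoni(2004)]{catoni}
O.~Catoni.
Improved Vapnik Cervonenkis bounds.
arXiv:math/0410280, 2004.

\bibitem[Clarkson and Shor(1989)]{clarkson}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Daniely and Shalev-Shwartz(2014)]{dss}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{COLT}, 2014.

\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning.
arXiv:2407.15007, 2024.

\bibitem[Hanneke and Kontorovich(2026)]{hk}
S.~Hanneke and A.~Kontorovich.
Sharp margin-based generalization bounds for realizable SVM.
arXiv:2609.17845, 2026.

\bibitem[Haussler and Long(1995)]{hl}
D.~Haussler and P.~M. Long.
A generalization of Sauer's lemma.
\emph{Journal of Combinatorial Theory, Series A}, 71(2), 1995.

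\bibitem[Joshi et~al.(2025)]{joshi}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro.
A theory of learning with autoregressive chain of thought.
arXiv:2503.07932, 2025.

\bibitem[Li(2026)]{li}
Z.~Li.
The optimal sample complexity of learning autoregressive chain-of-thought.
arXiv:2607.07423, 2026.

\bibitem[Nair and Doshi-Velez(2020)]{nair}
Y.~Nair and F.~Doshi-Velez.
PAC bounds for imitation and model-based batch learning of contextual Markov decision processes.
arXiv:2006.06352, 2020.

\bibitem[Natarajan(1989)]{natarajan}
B.~K. Natarajan.
On learning sets and functions.
\emph{Machine Learning}, 4(1), 1989.

\bibitem[Paulin(2015)]{paulin}
D.~Paulin.
Concentration inequalities for Markov chains by Marton couplings and spectral methods.
\emph{Electronic Journal of Probability}, 20, 2015.

\bibitem[Rajaraman et~al.(2020)]{rajaraman}
N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran.
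Toward the fundamental limits of imitation learning.
In \emph{NeurIPS}, 2020.

\bibitem[Rawal and Zhivotovskiy(2026)]{rawal}
D.~Rawal and N.~Zhivotovskiy.
Majority-of-three is optimal.
arXiv:2606.13614, 2026.

\bibitem[Ross and Bagnell(2010)]{ross}
S.~Ross and J.~A. Bagnell.
Efficient reductions for imitation learning.
In \emph{AISTATS}, 2010.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2), 1971.

\bibitem[Vovk(2020)]{vovk}
V.~Vovk.
Conformal e-prediction.
arXiv:2001.05989, 2020.

\end{thebibliography}

\appendix
\section{Proofs}

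\subsection{DPL Sample Complexity of Classification Upper Bound}\label{app:agn}

In Lemma~\ref{lem:holdout}, each pattern accounts for at most one held-out set. Without consistency, we instead let each pattern spread one unit of weight over the held-out sets.

Let $g$ be either $\ell$ or $1-\ell$. Write $G(h)=\E\,g(h,Z)$, and let $G_B(h)$ be the average of $g(h,Z)$ over a batch $B$.

\begin{lemma}\label{lem:weighted}
Let $t\ge2$ and $r\ge1$ be integers. If any learner returns $\hat h$ from a batch $B$ of $(t-1)r$ trajectories, then
\[
\E\left[\left(\frac{G(\hat h)}{G_B(\hat h)+1/t}\right)^{r}\,\right]\le N(tr).
\]
\end{lemma}

\begin{proof}
Draw an array of independent trajectories $Z_{ij}$ with $r$ rows and $t$ columns. For $h\in\cH$, put
\[
w_h(i,j)=\frac{g(h,Z_{ij})}{g(h,Z_{i1})+\dots+g(h,Z_{it})},
\]
with $0/0=0$. For $J\in\{1,\dots,t\}^r$, hold out the entry $Z_{iJ_i}$ of each row $i$. Let $B_J$ be the remaining batch, let $h_J$ be the learner's output on it, and put $W_J=\prod_i w_{h_J}(i,J_i)$.

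The array $w_h$ depends only on the pattern of $h$, so at most $N(tr)$ arrays $w$ occur. Each satisfies $\sum_J\prod_i w(i,J_i)=\prod_i\sum_j w(i,j)\le1$. Hence
\begin{equation}\label{eq:total}
\sum_J W_J\le N(tr).
\end{equation}

The $r$ denominators in $W_J$ add up to at most $(t-1)r\,G_{B_J}(h_J)+r$. By the inequality of arithmetic and geometric means, their product is at most $(t\,G_{B_J}(h_J)+1)^r$. Thus
\[
W_J\ge\frac{\prod_i g(h_J,Z_{iJ_i})}{t^r\,\bigl(G_{B_J}(h_J)+1/t\bigr)^r},
\]
where both sides vanish if one of those denominators is zero. Given $B_J$, the numerator has expectation $G(h_J)^r$. So each of the $t^r$ terms in \eqref{eq:total} has expectation at least $t^{-r}$ times the left side of the lemma. Taking expectations in \eqref{eq:total} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
Put
\[
t=\lceil7/\epsilon\rceil,\qquad
q=\bigl\lceil d\log(dt^2Lk^2)+\log(2/\delta)\bigr\rceil,\qquad
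r=tq,\qquad m=(t-1)r .
\]
Then $m\le t^2q$ has the stated order, and
\[
N(tr)=(dt^2Lk^2)^d\,(q/d)^d\le\frac\delta2\,e^{2q}=\frac\delta2\,\bigl(e^{2/t}\bigr)^r .
\]
By Markov's inequality, the ratio in Lemma~\ref{lem:weighted} is at most $e^{2/t}$ with probability at least $1-\delta/2$. Since $e^{-2/t}\ge1-2/t$ and $0\le G\le1$, on that event
\begin{equation}\label{eq:dev}
G_B(\hat h)\ge e^{-2/t}G(\hat h)-\frac1t\ge G(\hat h)-\frac3t .
\end{equation}

Fix $h_0\in\cH$ with $\cL(h_0)\le\inf_{h\in\cH}\cL(h)+1/t$. Apply \eqref{eq:dev} with $g=\ell$ to the empirical error minimizer $\hat h$, and with $g=1-\ell$ to the learner that always returns $h_0$. With probability at least $1-\delta$ both conclusions hold, and then
\[
\cL(\hat h)\le\cL_B(\hat h)+\frac3t\le\cL_B(h_0)+\frac3t\le\cL(h_0)+\frac6t\le\inf_{h\in\cH}\cL(h)+\epsilon. \qedhere
\]
\end{proof}

\end{document}
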